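\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\law}{law}

\title{Noise-Induced Barriers and the Limits of the Mini-Batch Stochastic Halpern Algorithm for Averaged Mappings}
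\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mini-batch stochastic Halpern algorithm finds the fixed point closest to its initial point when the batch size $b_k$ is large enough, relative to the step size $\alpha_k$, to make the noise negligible. This paper determines its limits in the critical case $\alpha_kb_k\to c\in(0,\infty)$. We consider finitely many nonexpansive mappings on $\R^d$ whose mean is averaged and has a fixed point, and batch sizes that tend to infinity with bounded increments. When $b_k$ is asymptotic to a multiple of $k^\theta$, $0<\theta<1$, every limit law is the invariant law of a diffusion on the fixed point set with a maximal monotone drift created by the noise. No smoothness or error bound is needed. For these batch sizes and noise orthogonal to the fixed point set, we classify the possible selection rules. If the algorithm converges from every initial point, its limit is given by the resolvent of an operator satisfying the barrier inequality of interior-point theory, with parameter equal to half the noise variance. Conversely, every such operator arises from two firmly nonexpansive mappings. Convergence in law can fail, but it holds when the mean is semi-algebraic or twice differentiable and has a local linear error bound. For such a mean, a bounded fixed point set, orthogonal noise, and $\alpha_kb_k\to0$, the iterates approach the zero set of the barrier from every initial point.
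\end{abstract}

\section{Introduction}\label{sec:1}

\subsection{Approximation of the closest fixed point}
A nonexpansive mapping $T\colon\R^d\to\R^d$ may have many fixed points. The Halpern algorithm \cite{halpern,wittmann},
\[
x_{k+1}=\alpha_kx_0+(1-\alpha_k)T(x_k),
\]
makes a definite choice among them. With suitable diminishing step sizes, such as $\alpha_k=1/(k+1)$, it converges to the solution $x^\star=P_{\Fix(T)}(x_0)$ of
\begin{equation}\label{eq:closest}
\text{Minimize } f_0(x)\coloneqq\tfrac12\|x-x_0\|^2\ \text{ subject to } x\in\Fix(T).
\end{equation}

\subsection{Stochastic fixed point approximation methods}
\subsubsection{Mini-batch stochastic Halpern algorithm}
Suppose that $T=\E[T_\xi]$ is the mean of nonexpansive mappings $T_1,\dots,T_n$. Drawing $b_k$ independent indices $\bm\xi_k=(\xi_{k,1},\dots,\xi_{k,b_k})$ at iteration $k$ gives the algorithm
\begin{equation}\label{eq:alg}
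x_{k+1}=\alpha_kx_0+(1-\alpha_k)T_{\bm\xi_k}(x_k),\qquad
T_{\bm\xi_k}\coloneqq\frac1{b_k}\sum_{i=1}^{b_k}T_{\xi_{k,i}}.
\end{equation}
For gradient steps $T_i$ and $x_0=0$, this is stochastic gradient descent (SGD) with weight decay. Iiduka \cite{iiduka} proved that \eqref{eq:alg} converges to $x^\star$ in mean square under bounded variance, the usual conditions on $\alpha_k$, and
\begin{equation}\label{eq:old}
\frac1{b_k}\le\alpha_k^2,\qquad \sum_{k=0}^{\infty}\frac1{\sqrt{b_k}}<\infty .
\end{equation}
Rates for the residual $\|x_k-T(x_k)\|$ were given in \cite{bravo,pischke}. For gradient mappings, \cite{colao,kassing} obtained convergence to $x^\star$ by using vanishing gradient steps. These convergence theorems suppress the noise until the deterministic limit is recovered.

\subsubsection{Motion along a set of solutions}
Noise that is not suppressed can move the iterates along the solution set. Katzenberger \cite{katzenberger} identified this motion for smooth dynamics near a smooth manifold that attracts at an exponential rate. His theorem underlies recent analyses of the implicit bias of SGD \cite{lwa,lwy,shalova}, in which the drift is expressed through derivatives of the dynamics. For gradient dynamics with isotropic noise, Gibbs measures and symmetry are also available \cite{hwang}, and Larsson \cite{larsson} has studied singular zero sets of real-analytic potentials in that setting.

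\subsection{Motivation}
The reason to use \eqref{eq:alg} is that it selects a particular fixed point, so it is natural to ask which point it selects when the batches are smaller than \eqref{eq:old} requires. In one iteration, the anchor contracts distances by the factor $1-\alpha_k$, and the noise adds a variance of order $1/b_k$. Condition \eqref{eq:old} forces $\alpha_kb_k\to\infty$. The two effects balance when
\[
\alpha_kb_k\to c\in(0,\infty),
\]
and we call such batch sizes \emph{critical}. For $\alpha_k=1/(k+1)$, they grow linearly.

The results just described do not cover this case. Projections and proximity operators need not be differentiable, $T$ need not come from a potential, and $\Fix(T)$ can have corners and can attract arbitrarily slowly. We show that nonexpansivity can replace the missing regularity, and that it imposes an unexpected structure on the effect of the noise.

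\subsection{Contribution}
Throughout, $T$ is averaged, $F\coloneqq\Fix(T)\neq\emptyset$, and $b_k\to\infty$ with bounded increments. The noise $T_\xi(p)-p$ is the same at all $p\in F$ (Proposition \ref{prop:noise}). Let $2\nu$ be the variance of its component orthogonal to $F$. Translate so that $0\in F$, and let $x_0^\parallel$ be the projection of $x_0$ onto the span of $F$.

\subsubsection{Limits for critical batch sizes}
Let $b_k$ be asymptotic to a multiple of $k^\theta$ with $0<\theta<1$. Theorem \ref{thm:main} identifies all limit laws of \eqref{eq:alg} for critical batch sizes, with no further assumption on $T$. Each is the invariant law of a diffusion
\begin{equation}\label{eq:sde-intro}
dX_t\in c\,(x_0^\parallel-X_t)\,dt-A(X_t)\,dt+dW_t^\parallel
\end{equation}
on $F$. The Brownian motion $W^\parallel$ comes from the noise parallel to $F$. The maximal monotone operator $A$ comes from the orthogonal noise, and it includes normal reflection at the boundary of $F$.

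The operator $A$ can depend on the subsequence (Section \ref{sec:4.3}). It is unique, and is given by a formula, if $T$ is semi-algebraic or twice differentiable and has a local linear error bound (Theorem \ref{thm:formula}). Whenever $A$ is unique, the whole sequence converges in law for all critical batch sizes, including linear ones.

\subsubsection{Classification of selection rules}
Whenever $A$ is unique, it satisfies an inequality that is stronger than monotonicity. For smooth $A$, this inequality is
\begin{equation}\label{eq:NN}
\ip{A(p)}{e}^2\le\nu\,\ip{A'(p)e}{e}\qquad\text{for all directions } e \text{ along } F.
\end{equation}
For $A=\nabla\Phi$, it is the inequality that defines the parameter $\nu$ of a barrier $\Phi$ in interior-point theory \cite[Section 2.3]{nn}. We call operators satisfying its nonsmooth form \emph{$\nu$-barrier operators}.

Theorem \ref{thm:class} shows that this is the only restriction. Take the sublinear critical batch sizes above and noise orthogonal to $F$. If \eqref{eq:alg} converges from every $x_0$, then its limit is the point $x^c$ on the central path
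\[
0\in c\,(x^c-x_0^\parallel)+A(x^c)
\]
of a $\nu$-barrier operator, and $f_0(x^c)-f_0(x^\star)\le\nu/c$. Conversely, every $\nu$-barrier operator with $\nu>0$ arises from two firmly nonexpansive mappings in one additional dimension.

Theorem \ref{thm:center} treats $\alpha_kb_k\to0$. If $A$ is unique, $F$ is bounded, and the noise is orthogonal to $F$, then the iterates approach $A^{-1}(0)$ from every $x_0$. For the logarithmic barrier of a polytope, this is the analytic center.

\subsubsection{Relation to earlier techniques}
Freezing a slow variable and averaging over a fast one is classical \cite{khasminskii}, and our use of the fast chain as a comparison process is modeled on the perturbed test function method \cite{evans}. The theory of \eqref{eq:sde-intro} is due to C\'epa \cite{cepa}. In the twice differentiable case, our formula for $A$ is a discrete-time counterpart of the drift in \cite{katzenberger,lwa}. Those works allow dynamics that are not nonexpansive, which we do not. For Gibbs measures of convex potentials, the analogue of the monotonicity of $A$ is Pr\'ekopa's theorem \cite{prekopa}. To our knowledge, the limit theorem without smoothness, the barrier inequality, and its converse are new. The barrier inequality comes from coupling two chains with \emph{different batch sizes}.

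\subsection*{Notation and definitions}
We write $P_C$ and $N_C$ for the metric projection onto, and the normal cone of, a closed convex set $C$, and $\ri C$ for its relative interior. A mapping $T$ is \emph{averaged} if, for some $\kappa>0$ and all $x,y$,
\begin{equation}\label{eq:avg}
\|T(x)-T(y)\|^2\le\|x-y\|^2-\kappa\|(x-T(x))-(y-T(y))\|^2 ,
\end{equation}
and it is \emph{firmly nonexpansive} if $\kappa=1$ is admissible. The quadratic Wasserstein distance is $\cW$, and $\TV$ denotes total variation. The letter $C$ denotes constants that may change from line to line.

We use the following facts about monotone operators in finite dimensions \cite[Chapters II--III]{brezis}, \cite[Chapter 12]{rw}. A monotone operator with domain in a closed convex set has a maximal monotone extension with domain in that set. If $A$ is maximal monotone, then its graph is closed, and $\dom A$ has the same interior as its closure. On this interior, $A$ is locally bounded and almost everywhere single-valued. Let $J_\lambda\coloneqq(\Id+\lambda A)^{-1}$, and let $A^0(p)$ be the element of least norm in $A(p)$. As $\lambda\downarrow0$, $J_\lambda$ converges pointwise to $J_0\coloneqq P_{\overline{\dom A}}$. For $p\in\dom A$, the vector $(p-J_\lambda p)/\lambda$ has norm at most $\|A^0(p)\|$ and converges to $A^0(p)$. The solution of $\dot X\in-A(X)$ starting in $\dom A$ is Lipschitz and has right derivative $-A^0(X_t)$ at every $t$.

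\section{Stochastic Fixed Point Problem and Noise Barrier}\label{sec:2}

\begin{problem}\label{prob}
Let $T_1,\dots,T_n\colon\R^d\to\R^d$, let $\xi$ be a random index in $\{1,\dots,n\}$, and let $T\coloneqq\E[T_\xi]$. Assume that:
\begin{enumerate}
\item[(A1)] [Nonexpansivity] every $T_i$ is nonexpansive;
\item[(A2)] [Averaged mean] $T$ satisfies \eqref{eq:avg};
\item[(A3)] [Existence of a fixed point] $F\coloneqq\Fix(T)\neq\emptyset$.
\end{enumerate}
Determine the limits of the sequence generated by \eqref{eq:alg}, where the $\xi_{k,i}$ are independent copies of $\xi$.
\end{problem}

\subsection{Discussion of assumptions}
Assumption (A2) holds for means of projections or proximity operators, and for gradient steps of length less than $2/\ell$ on convex functions with $\ell$-Lipschitz gradients. It can always be enforced, without changing $F$, by using $\lambda\Id+(1-\lambda)T_i$ with $\lambda\in(0,1)$, as in \cite[Section 3.2]{iiduka}. It cannot be omitted. For the two equally likely mappings $x\mapsto-x\pm1$ on $\R$, we have $F=\{0\}$, but the variance of $x_k$ tends to $1/(2c)$ for critical batch sizes.

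No uniform bound on the variance is needed, because (A1) already controls the noise.

\begin{proposition}\label{prop:noise}
Almost surely, $\zeta_\xi\coloneqq T_\xi(r)-r$ does not depend on $r\in F$. The remainder $\eta_\xi(x)\coloneqq T_\xi(x)-T(x)-\zeta_\xi$ has mean zero and satisfies
\[
\E\|\eta_\xi(x)\|^2\le\|x-r\|^2-\|T(x)-r\|^2\qquad(x\in\R^d,\ r\in F).
\]
\end{proposition}

\begin{proof}
Fix $r\in F$, and define $\zeta_\xi$ and $\eta_\xi$ using this $r$. The vector $T_\xi(x)-T_\xi(r)=T(x)-r+\eta_\xi(x)$ has mean $T(x)-r$ and norm at most $\|x-r\|$. This proves the inequality. Its right-hand side vanishes for $x\in F$, which proves the first assertion.
\end{proof}

Translate so that $0\in F$, and let $L$ be the linear span of $F$. We write $x=(x^\parallel,x^\perp)=(p,v)\in L\times L^\perp$. Let $\Sigma$ be the covariance of $\zeta_\xi$, let $Z\sim\mathcal N(0,\Sigma)$, and put
\[
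\sigma^2\coloneqq\tr\Sigma,\qquad \nu\coloneqq\tfrac12\E\|\zeta_\xi^\perp\|^2 .
\]
The noise is called \emph{orthogonal} if $\zeta_\xi^\parallel=0$ almost surely. Define $Q$ and $S$ by
\[
T(p,v)=\bigl(p-Q(p,v),\,S(p,v)\bigr).
\]
Expanding $\|T(p,v)-T(p',v')\|^2\le\|p-p'\|^2+\|v-v'\|^2$ gives
\begin{equation}\label{eq:basic}
2\ip{Q(p,v)-Q(p',v')}{p-p'}\ge\|S(p,v)-S(p',v')\|^2-\|v-v'\|^2 .
\end{equation}

\subsection{Barrier operators and diffusions on the fixed point set}
Let $\cM$ be the set of maximal monotone operators $A\colon L\rightrightarrows L$ with $\overline{\dom A}=F$. For $A\in\cM$, let $G_A$ be the dense set of points of $\ri F$ where $A$ is single-valued. The next lemma collects what we need to recover $A$ from interior points.

\begin{lemma}\label{lem:ext}
Let $G$ be dense in $\ri F$, and let $a\colon G\to L$ be monotone.
\begin{enumerate}
\item[(i)] For each $r\in F$, there are $q_m\in G$ with $q_m\to r$ and $\limsup_m\ip{a(q_m)}{q_m-r}\le0$.
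\item[(ii)] Exactly one $A\in\cM$ extends $a$. For $p\in F$, we have $u\in A(p)$ if and only if $\ip{u-a(q)}{p-q}\ge0$ for all $q\in G$.
\item[(iii)] Let $r\in F$ and let $g\colon F\to\R$ be continuous. If $\ip{a(q)}{q-r}\ge g(q)$ on $G$, then $\ip{u}{p-r}\ge g(p)$ whenever $u\in A(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Some $A\in\cM$ extends $a$, so $a$ is locally bounded on $\ri F$.

(i) Fix $q_0\in G$ and put $r_\epsilon=(1-\epsilon)r+\epsilon q_0\in\ri F$. For $q\in G$, monotonicity gives
\[
(1-\epsilon)\ip{a(q)}{q-r}\le\ip{a(q)}{q-r_\epsilon}-\epsilon\ip{a(q_0)}{q-q_0}.
\]
Let $q\to r_\epsilon$, and then let $\epsilon\downarrow0$.

(ii) Suppose that $(p,u)$ and $(p',u')$ satisfy the stated condition, and let $r=(p+p')/2$. Then
\[
\ip{u}{p-q}+\ip{u'}{p'-q}\ge2\ip{a(q)}{r-q}\qquad(q\in G).
\]
Part (i) gives $\ip{u-u'}{p-p'}\ge0$. The pairs satisfying the condition thus form a monotone set. It contains the graph of each extension in $\cM$, so it equals that graph.

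(iii) For $z=(1-\epsilon)p+\epsilon r$ and $q\in G$, we have $\ip{a(q)}{q-z}\ge(1-\epsilon)\ip{u}{q-p}+\epsilon g(q)$. Part (i), applied at $z$, gives $(1-\epsilon)\ip{u}{p-r}\ge g(z)$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{definition}
An operator $A\in\cM$ is a \emph{$\nu$-barrier operator} on $F$ if
\begin{equation}\label{eq:barrier}
\ip{s^2u-t^2u'}{p-p'}+\nu(s-t)^2\ge0
\end{equation}
for all $u\in A(p)$, $u'\in A(p')$, and $s,t\in\R$.
\end{definition}

By applying Lemma \ref{lem:ext}(iii) to each argument in turn, it suffices to check \eqref{eq:barrier} for $p,p'\in G_A$ and $s,t>0$. The condition says that $(p,s)\mapsto(s^2A(p),\nu s)$ is monotone. If $A$ is $C^1$ on $\ri F$, it is therefore equivalent to
\[
s^2\ip{A'(p)e}{e}+2s\tau\ip{A(p)}{e}+\nu\tau^2\ge0\qquad(p\in\ri F,\ e\in L,\ s,\tau\in\R),
\]
which is \eqref{eq:NN}. The definition requires neither self-concordance nor blow-up at the boundary. In particular, $N_F$ (taken in $L$) is a $\nu$-barrier operator for every $\nu\ge0$.

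Let $W$ be a Brownian motion with covariance $\Sigma$, and let $A\in\cM$, $c\ge0$, and $y\in F$. Since $\dom A$ has nonempty interior in $L$, C\'epa's theorem \cite{cepa} gives a unique strong solution of \eqref{eq:sde-intro} starting at $y$. It is a continuous Markov process $X_t=X_t(y)\in F$, together with a continuous process $K$ of locally bounded variation with $K_0=0$, such that
\begin{gather}
X_t=y+c\int_0^t(x_0^\parallel-X_s)\,ds+W_t^\parallel-K_t,\label{eq:sde}\\
\int_{t_1}^{t_2}\ip{X_s-q}{dK_s-u\,ds}\ge0\qquad(t_1\le t_2,\ u\in A(q)).\label{eq:test}
\end{gather}
Countably many interior test points suffice for pathwise uniqueness.

\begin{lemma}\label{lem:unique}
Fix a path of $W$ and a countable dense set $G\subset G_A$. Let $(X,K)$ and $(X',K')$ be continuous pairs, with $X,X'$ in $F$ and $K,K'$ of locally bounded variation, that satisfy \eqref{eq:sde} and satisfy \eqref{eq:test} for $q\in G$. Then $\|X_t-X'_t\|\le e^{-ct}\|X_0-X'_0\|$.
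\end{lemma}

\begin{proof}
Let $g,g',\tau$ be the densities of $dK,dK',dt$ with respect to $|dK|+|dK'|+dt$. Almost everywhere for this measure, and for all $q\in G$,
\[
\ip{X-q}{g}+\ip{X'-q}{g'}\ge2\tau\ip{A(q)}{\tfrac12(X+X')-q}.
\]
Lemma \ref{lem:ext}(i) gives $\ip{X-X'}{g-g'}\ge0$. Since $X-X'$ is continuous and of locally bounded variation, $d\|X-X'\|^2\le-2c\|X-X'\|^2dt$.
\end{proof}

It\^o's formula and \eqref{eq:test} show that $X_t(y)$ has a finite second moment. For $c>0$, Lemma \ref{lem:unique} makes the transition semigroup a strict contraction in $\cW$. It therefore has a unique invariant law $\pi_{A,c}$ with a finite second moment, and
\begin{equation}\label{eq:erg}
\cW(\law X_t(y),\pi_{A,c})\le e^{-ct}\,\cW(\delta_y,\pi_{A,c}).
\end{equation}
For orthogonal noise, $\pi_{A,c}$ is the point mass at $(\Id+A/c)^{-1}(x_0^\parallel)$.

\subsection{Drift induced by the noise}
Fix $q\in\ri F$ and a number $h>0$, which plays the role of $1/b_k$. We freeze the parallel coordinate at $q$ and consider the Markov chain
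\begin{equation}\label{eq:frozen}
w_{k+1}=S(q,w_k)+\sqrt h\,Z_k^\perp
\end{equation}
on $L^\perp$, where the $Z_k$ are independent copies of $Z$. Put $D_q(w)\coloneqq\|w\|^2-\|S(q,w)\|^2$. Choose $\rho_q>0$ such that $F$ contains the closed ball of $L$ with center $q$ and radius $\rho_q$. Taking $(p',v')=(r,0)$ in \eqref{eq:basic} gives
\begin{equation}\label{eq:QD}
2\ip{Q(q,w)}{r-q}\le D_q(w)\quad(r\in F),\qquad \|Q(q,w)\|\le\frac{D_q(w)}{2\rho_q}.
\end{equation}
By \eqref{eq:avg},
\begin{equation}\label{eq:Dpos}
D_q(w)\ge\kappa\|(q,w)-T(q,w)\|^2>0\qquad(w\neq0).
\end{equation}
For $\epsilon>0$, the number $\gamma_\epsilon\coloneqq\epsilon-\max_{\|w\|\le\epsilon}\|S(q,w)\|$ is therefore positive. Comparing $w$ with its projection onto the ball of radius $\epsilon$ gives
\begin{equation}\label{eq:ray}
\|S(q,w)\|\le\max\{\|w\|,\epsilon\}-\gamma_\epsilon\qquad(w\in L^\perp).
\end{equation}

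\begin{lemma}\label{lem:frozen}
Chain \eqref{eq:frozen} has a stationary law with a finite fourth moment. If $w$ has such a law, then
\[
\E D_q(w)=2\nu h,\qquad \E\bigl[\|w\|^2D_q(w)\bigr]\le Ch\bigl(\E\|w\|^2+h\bigr),
\]
and $\E\|w\|^2\to0$ as $h\downarrow0$. If $\|v\|^2\le CD_q(v)$ for all small $v$, then $\E\|w\|^2=O(h)$.
\end{lemma}

\begin{proof}
For deterministic $v$, the symmetry of $Z$ and \eqref{eq:ray} give
\[
\E\|S(q,v)+\sqrt hZ^\perp\|^6\le\|v\|^6-\gamma_1\|v\|^5+C_h(1+\|v\|^4).
\]
The Ces\`aro averages of the laws of the chain started at $0$ thus have bounded fifth moments. The chain is Feller, so any weak limit point of these averages is a stationary law of the required kind.

Stationarity of the second moment gives the identity. Stationarity of the fourth moment gives $\E[\|w\|^4-\|S(q,w)\|^4]\le Ch(\E\|w\|^2+h)$, and the integrand is at least $\|w\|^2D_q(w)$. By \eqref{eq:ray}, $D_q(v)\ge\epsilon\gamma_\epsilon$ for $\|v\|\ge\epsilon$. Hence
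\[
\E\|w\|^2\le\E\bigl[\|w\|^2\mathbf 1_{\|w\|<\epsilon}\bigr]+\frac{Ch}{\epsilon\gamma_\epsilon}\bigl(\E\|w\|^2+h\bigr).
\]
The first term on the right is at most $\epsilon^2$. Under the last hypothesis, it is at most $2C\nu h$ for a small fixed $\epsilon$. Both remaining assertions follow.
\end{proof}

Choose such a stationary law $\mu_{q,h}$ for each $(q,h)$, and define the mean drift
\[
a_h(q)\coloneqq\frac1h\int Q(q,w)\,d\mu_{q,h}(w)\qquad(q\in\ri F).
\]
By \eqref{eq:QD} and Lemma \ref{lem:frozen},
\begin{equation}\label{eq:semi}
\ip{a_h(q)}{r-q}\le\nu\quad(r\in F),\qquad\|a_h(q)\|\le\nu/\rho_q .
\end{equation}
The next lemma compares two noise levels. It is the source of the barrier inequality.

\begin{lemma}\label{lem:two}
For all $q,q'\in\ri F$, all $h,h'>0$, and any choice of the two stationary laws,
\begin{equation}\label{eq:two}
\ip{h\,a_h(q)-h'a_{h'}(q')}{q-q'}+\nu\bigl(\sqrt h-\sqrt{h'}\bigr)^2\ge0 .
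\end{equation}
In particular, each $a_h$ is monotone.
\end{lemma}

\begin{proof}
Run the chains $(w_k)$ for $(q,h)$ and $(w'_k)$ for $(q',h')$ with the same $(Z_k)$, starting each from its stationary law. With $e_k\coloneqq\E\|w_k-w'_k\|^2$, we have
\[
e_{k+1}=\E\|S(q,w_k)-S(q',w'_k)\|^2+2\nu\bigl(\sqrt h-\sqrt{h'}\bigr)^2 .
\]
By \eqref{eq:basic}, the left-hand side of \eqref{eq:two} is at least $(e_{k+1}-e_k)/2$ for every $k$. Averaging over $k<m$ bounds it below by $-e_0/(2m)$. Let $m\to\infty$.
\end{proof}

For $h_m\to0$ and $A\in\cM$, we write $a_{h_m}\to A$ if $a_{h_m}(q)\to A(q)$ for all $q\in G_A$. Let $\cA$ be the set of all such limits. If $\cA=\{A\}$, we call $A$ the \emph{noise barrier} of Problem \ref{prob}.

\begin{proposition}\label{prop:A}
The following hold for Problem \ref{prob}.
\begin{enumerate}
\item[(i)] Every sequence $h_m\to0$ has a subsequence along which $a_{h_m}$ converges to some $A\in\cM$.
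\item[(ii)] If $a_{h_m}\to A$ and $h'_m/h_m\to1$, then $a_{h'_m}\to A$, for any choice of stationary laws. In particular, $\cA$ depends only on $T$ and $\Sigma$.
\item[(iii)] If $A\in\cA$, $u\in A(p)$, and $r\in F$, then $\ip{u}{r-p}\le\nu$.
\item[(iv)] A noise barrier is a $\nu$-barrier operator.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:semi} and diagonal extraction, a subsequence converges on a countable dense set $G\subset\ri F$ to a monotone mapping $a$. Let $A\in\cM$ extend $a$. For any $q\in\ri F$, the sequence $a_{h_m}(q)$ is bounded, and its cluster points along the subsequence lie in $A(q)$ by Lemma \ref{lem:ext}(ii).

(ii) Divide \eqref{eq:two} by $h_m$. Every cluster point $u$ of $a_{h'_m}(q')$ satisfies $\ip{A(q)-u}{q-q'}\ge0$ for all $q\in G_A$. Hence $u\in A(q')$.

(iii) This follows from \eqref{eq:semi} and Lemma \ref{lem:ext}(iii).

(iv) By (i), $a_h\to A$ along every sequence $h\to0$. Apply \eqref{eq:two} with noise levels $s^2h$ and $t^2h$, divide by $h$, and let $h\downarrow0$. This gives \eqref{eq:barrier} on $G_A$ for $s,t>0$, which suffices.
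\end{proof}

\section{Mini-Batch Stochastic Halpern Algorithm with Slowly Increasing Batch Sizes}\label{sec:3}

We consider \eqref{eq:alg} with deterministic $\alpha_k\in[0,1]$ and $b_k\in\mathbb N$ satisfying
\begin{equation}\label{eq:sched}
b_k\to\infty,\qquad\sup_k|b_{k+1}-b_k|<\infty,\qquad\alpha_kb_k\to c\in[0,\infty).
\end{equation}
Then $\sum_k1/b_k=\infty$, and the partial sums of this series serve as a clock. In Section \ref{sec:3.1}, we translate within $L$ so that $0\in\ri F$. Put $\Delta(x)\coloneqq\|x\|^2-\|T(x)\|^2$. Expanding $\|T(x)-r\|^2\le\|x-r\|^2$ for $r\in L$ with $\|r\|\le\rho_0$ gives
\begin{equation}\label{eq:BV}
2\rho_0\|Q(x)\|\le\Delta(x)\qquad(x\in\R^d).
\end{equation}
By Proposition \ref{prop:noise}, the variance of $T_\xi(x)$ is at most $2\sigma^2+2\Delta(x)$. Hence, for $b_k\ge4$,
\begin{equation}\label{eq:moment}
\E\|x_{k+1}\|^2\le\alpha_k\|x_0\|^2+(1-\alpha_k)\Bigl(\E\|x_k\|^2-\tfrac12\E\Delta(x_k)+\frac{2\sigma^2}{b_k}\Bigr).
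\end{equation}

\subsection{Convergence}\label{sec:3.1}
We begin with Gaussian noise of constant size. Let $\omega_k\coloneqq W_{(k+1)h}-W_{kh}$ and
\begin{equation}\label{eq:model}
y_{k+1}=ch\,x_0+(1-ch)T(y_k)+\omega_k .
\end{equation}

\begin{lemma}\label{lem:diff}
Let $c\ge0$ and $\tau>0$. Let $h\to0$ along a sequence for which $a_h\to A$, and let the deterministic initial points of \eqref{eq:model} converge to $y\in F$. Then the linear interpolation of $(y_k)$ with time step $h$ converges in law to $X(y)$ in $C([0,\tau];\R^d)$. Moreover, with $M\coloneqq\lceil\tau/h\rceil$, we have $\E\max_{k\le M}\|y_k\|^4\le C(1+\|y_0\|^4)$ for all small $h$ and all $y_0\in\R^d$.
\end{lemma}

\begin{proof}
Write $y_k=(p_k,v_k)$, $Q_k=Q(y_k)$, and $g_k=ch(x_0-T(y_k))$. Then
\begin{equation}\label{eq:pv}
p_{k+1}=p_k-Q_k+g_k^\parallel+\omega_k^\parallel,\qquad v_{k+1}=S(y_k)+g_k^\perp+\omega_k^\perp .
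\end{equation}
Unless a range is shown, maxima and sums are over the first $M$ steps.

\emph{Step 1: moments.} Start an auxiliary chain $y'_{k+1}=T(y'_k)+\omega_k$ at time $i$ from a point $r\in F$ determined by the past. We have
\[
\|y'_{k+1}-r\|^2\le\|y'_k-r\|^2+2\ip{T(y'_k)-r}{\omega_k}+\|\omega_k\|^2 .
\]
Thus $\E\|y'_k-r\|^2\le\sigma^2(k-i)h$. Summing the inequality and applying Doob's $L^2$ inequality to the martingale term gives
\begin{equation}\label{eq:fourth}
\E\max_{i\le k\le j}\|y'_k-r\|^4\le C\bigl((j-i)h\bigr)^2 .
\end{equation}
Take $i=0$ and $r=0$. For $ch\le1$,
\[
\|y_{k+1}-y'_{k+1}\|\le(1-ch)\|y_k-y'_k\|+ch(\|x_0\|+\|y'_k\|).
\]
Hence $\max_k\|y_k\|\le\|y_0\|+\|x_0\|+2\max_k\|y'_k\|$, which proves the fourth moment bound. Also,
\[
\E\|y_{k+1}\|^2\le\E\|y_k\|^2-\E\Delta(y_k)+h(c\|x_0\|^2+\sigma^2).
\]
Together with \eqref{eq:BV}, these estimates give
\begin{equation}\label{eq:var}
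\E\sum_k\bigl(\|Q_k\|+\|g_k\|\bigr)\le C .
\end{equation}

\emph{Step 2: confinement and tightness.} For $\epsilon>0$, the continuous function
\[
x\mapsto\max\{\dist(x,F),\epsilon\}-\dist(T(x),F)
\]
is positive by \eqref{eq:avg}, so it has a positive minimum on each ball. Now $\max_k\|y_k\|$ is bounded in probability, and $\max_k\|g_k+\omega_k\|\to0$ in probability. Induction on $k$ therefore gives
\begin{equation}\label{eq:confine}
\max_k\dist(y_k,F)\to0\quad\text{in probability}.
\end{equation}
The same is then true of $\max_k\|v_k\|$ and $\max_k\|y_k-T(y_k)\|$.

Fix $\delta\in(0,1)$ and divide time into blocks of $\ell\coloneqq\lceil\delta/h\rceil$ steps. On the block starting at $i$, use the auxiliary chain with $r=P_F(y_i)$. By nonexpansivity,
\[
\|y_k-y_i\|\le2\dist(y_i,F)+\sum_{j=i}^{k-1}\|g_j\|+\|y'_k-r\|\qquad(i\le k\le i+\ell).
\]
The second term is at most $c\ell h(\|x_0\|+\max_j\|y_j\|)$. By \eqref{eq:fourth}, the maximum of the last term over all blocks has fourth moment at most $C\delta$ when $h\le\delta$. The modulus of continuity criterion \cite[Theorem 7.3]{billingsley} shows that the interpolated paths are tight.

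\emph{Step 3: a comparison chain.} Fix $q\in G_A$. We claim that
\begin{equation}\label{eq:claim}
\min_{0\le i\le j\le M}\ \sum_{k=i}^{j-1}\ip{Q_k-hA(q)}{p_k-q}\to0\quad\text{in probability}.
\end{equation}
At the start of each block, draw $w_k$ from $\mu_{q,h}$, independently of everything else. Put $w_k^+\coloneqq S(q,w_k)+\omega_k^\perp$, and let $w_{k+1}=w_k^+$ within the block. We run the last block to its full length. For fixed $\delta$, Lemma \ref{lem:frozen}, \eqref{eq:ray}, and \eqref{eq:confine} give
\[
\epsilon_h\coloneqq\max_k\max\bigl\{\|v_k-w_k\|,\ \|v_{k+1}-w_k^+\|\bigr\}\to0\quad\text{in probability}.
\]
By \eqref{eq:basic} and \eqref{eq:pv},
\[
2\ip{Q_k-Q(q,w_k)}{p_k-q}\ge\|v_{k+1}-w_k^+\|^2-\|v_k-w_k\|^2-2\epsilon_h\|g_k\| .
\]
The squares telescope within each block. Hence, uniformly in $i\le j$,
\begin{equation}\label{eq:compare}
2\sum_{k=i}^{j-1}\ip{Q_k-Q(q,w_k)}{p_k-q}\ge-(\tau/\delta+2)\epsilon_h^2-2\epsilon_h\sum_k\|g_k\|,
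\end{equation}
and the right-hand side tends to zero in probability.

\emph{Step 4: averaging.} Put $R_j\coloneqq\sum_{k<j}(Q(q,w_k)-hA(q))$. On the block starting at $i$,
\[
\sum_{k=i}^{i+\ell-1}D_q(w_k)=\|w_i\|^2-\|w_{i+\ell-1}^+\|^2+\sum_{k=i}^{i+\ell-1}\Bigl(2\ip{S(q,w_k)}{\omega_k^\perp}+\|\omega_k^\perp\|^2\Bigr).
\]
Each $w_k$ and $w_k^+$ has law $\mu_{q,h}$. By Lemma \ref{lem:frozen}, the endpoint terms tend to zero in $L^1$, and the martingale term tends to zero in $L^2$. The displayed sum therefore converges in $L^1$ to $2\nu\delta$.

By \eqref{eq:QD}, the variation of $R$ over a block is at most $C\delta$ plus a term that tends to zero in $L^1$, where $C$ does not depend on $\delta$. The increments of $R$ over distinct blocks are independent, and their mean is $\ell h(a_h(q)-A(q))\to0$. Truncate these increments radially at $C\delta$, which changes them by $o(1)$ in $L^1$, center them, and apply Doob's inequality. There are $O(1/\delta)$ blocks, so
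\begin{equation}\label{eq:R}
\limsup_{h\to0}\E\max_j\|R_j\|\le C\sqrt\delta,\qquad\limsup_{h\to0}\E\TV(R)\le C .
\end{equation}

Let $\widetilde W$ be the linear interpolation of $W^\parallel$ on a grid of mesh $\epsilon$. Put $e_k=W^\parallel_{kh}-\widetilde W_{kh}$ and $U_k=p_k-q-e_k$. By \eqref{eq:pv} and \eqref{eq:var}, we have $\E[\max_k\|U_k\|+\TV(U)]\le C_\epsilon$. Summation by parts gives
\[
\Bigl|\sum_{k=i}^{j-1}\ip{R_{k+1}-R_k}{p_k-q}\Bigr|
\le\max_k\|R_k\|\bigl(2\max_k\|U_k\|+\TV(U)\bigr)+\TV(R)\max_k\|e_k\| .
\]
By \eqref{eq:R}, this bound tends to zero in probability when we let $h\to0$, then $\delta\to0$, and then $\epsilon\to0$. The quantity in \eqref{eq:claim} is nonpositive and depends on neither $\delta$ nor $\epsilon$. Combining the last bound with \eqref{eq:compare} proves \eqref{eq:claim}.

\emph{Step 5: identification.} Let $Y^h$ and $K^h$ be the linear interpolations of $y_k$ and $\sum_{j<k}Q_j$. By Step 2, \eqref{eq:pv}, and \eqref{eq:var}, the family $(Y^h,K^h,W,\TV(K^h))$ is tight. Take a subsequence converging in law, and use an almost surely convergent representation, with limit $(X,K,W,V)$.

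By \eqref{eq:confine} and \eqref{eq:pv}, $X$ lies in $F$ and satisfies \eqref{eq:sde}, and $\TV(K)\le V<\infty$. The paths converge uniformly and the variations of $K^h$ stay bounded, so the sums in \eqref{eq:claim} converge to the corresponding Stieltjes integrals. Thus, almost surely, \eqref{eq:test} holds for all $q$ in a countable dense subset of $G_A$. Lemma \ref{lem:unique} identifies $X$ with $X(y)$.
\end{proof}

The next lemma transfers this limit to the algorithm. Write $x_l^{k,y}$ for the $l$-th iterate of \eqref{eq:alg} when the $k$-th iterate is replaced by $y$, keeping the same anchor and samples.

\begin{lemma}\label{lem:window}
Assume \eqref{eq:sched}. Let $k_m\to\infty$ and $\sum_{j=k_m}^{l_m-1}1/b_j\to t\in(0,\infty)$. Suppose that $a_{h_m}\to A$ whenever $h_m$ lies between the least and the greatest value of $1/b_j$ for $k_m\le j<l_m$. If $z_m\to y\in F$, then
\[
\cW\bigl(\law x_{l_m}^{k_m,z_m},\ \law X_t(y)\bigr)\to0 .
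\]
\end{lemma}

\begin{proof}
Write $\hat x_j=x_j^{k_m,z_m}$. Fix $I\in\mathbb N$, and split $[k_m,l_m)$ into $I$ consecutive pieces, on each of which $\sum1/b_j\to t/I$. Let $\bar h_j$ be the mean of $1/b_i$ over the piece containing $j$. Since $|\log(b_{j+1}/b_j)|\le C/b_j$, we have, for large $m$,
\[
|\bar h_jb_j-1|\le C/I,\qquad|\alpha_j-c\bar h_j|\le\bar h_j\bigl(C/I+o(1)\bigr).
\]
In this proof, $C$ does not depend on $I$ or $m$.

Let $\bar\zeta_j$ and $\bar\eta_j$ be the batch means of $\zeta_{\xi_{j,i}}$ and $\eta_{\xi_{j,i}}(\hat x_j)$. The central limit theorem and equality of second moments give $\law(\sqrt{b_j}\,\bar\zeta_j)\to\mathcal N(0,\Sigma)$ in $\cW$. On an enlarged probability space, we can thus choose $Z_j\sim\mathcal N(0,\Sigma)$ so that the pairs $(\bm\xi_j,Z_j)$ are independent and $\E\|\sqrt{b_j}\,\bar\zeta_j-Z_j\|^2\to0$. Define
\[
y_{k_m}=z_m,\qquad y_{j+1}=c\bar h_jx_0+(1-c\bar h_j)T(y_j)+\bar h_j^{1/2}Z_j .
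\]
Apply Lemma \ref{lem:diff} to the $I$ pieces in succession, using the Markov property. It shows that $\law y_{l_m}\to\law X_t(y)$. The fourth moment bound gives convergence in $\cW$.

The conditional mean of $\hat x_{j+1}-y_{j+1}$ is
\[
(1-\alpha_j)\bigl(T(\hat x_j)-T(y_j)\bigr)+(\alpha_j-c\bar h_j)\bigl(x_0-T(y_j)\bigr),
\]
and its centered part is $(1-\alpha_j)(\bar\zeta_j+\bar\eta_j)-\bar h_j^{1/2}Z_j$. The second moment recursion in Step 1 above gives $\E\|y_j\|^2\le C$. Hence $e_j\coloneqq(\E\|\hat x_j-y_j\|^2)^{1/2}$ satisfies $e_{j+1}^2\le(e_j+d_j)^2+s_j$, where
\[
d_j=\bar h_j\bigl(C/I+o(1)\bigr),\qquad s_j=\bar h_j\bigl(C/I^2+o(1)\bigr)+2\E\Delta(\hat x_j)/b_j .
\]
Summing \eqref{eq:moment} over the window gives $\sum_j\E\Delta(\hat x_j)\le C$. By induction,
\[
e_{l_m}\le\sum_jd_j+\Bigl(\sum_js_j\Bigr)^{1/2}\le C/I+o(1).
\]
Let $m\to\infty$, and then let $I\to\infty$.
\end{proof}

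These lemmas determine the limits for critical batch sizes.

\begin{theorem}\label{thm:main}
Let $(x_k)$ be generated by \eqref{eq:alg} for Problem \ref{prob}, and assume \eqref{eq:sched} with $c>0$.
\begin{enumerate}
\item[(i)] If the problem has a noise barrier $A$, then $\law x_k\to\pi_{A,c}$ in $\cW$.
\item[(ii)] Whether or not there is a noise barrier, suppose that
\begin{equation}\label{eq:power}
b_k/k^\theta\to\beta\quad\text{for some }\theta\in(0,1)\text{ and }\beta\in(0,\infty).
\end{equation}
Then $(\law x_k)$ is relatively compact in $\cW$, and its set of limit points is $\{\pi_{A,c}\colon A\in\cA\}$.
\item[(iii)] If the noise is orthogonal, then each of these limits is a mean-square limit $x^c=(\Id+A/c)^{-1}(x_0^\parallel)$, and
\begin{equation}\label{eq:gap}
f_0(x^c)-f_0(x^\star)+\tfrac12\|x^c-x^\star\|^2\le\frac{\nu}{c}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
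Since $\alpha_kb_k\to c>0$, \eqref{eq:moment} gives $\sup_k\E\|x_k\|^2<\infty$. Take $l_m\to\infty$ such that $a_{1/b_{l_m}}\to A$. Fix $t>0$, and let $k_m$ be the largest index with $\sum_{j=k_m}^{l_m-1}1/b_j\ge t$. Then $k_m\to\infty$, and these sums tend to $t$.

In case (i), the hypothesis of Lemma \ref{lem:window} holds because $\cA=\{A\}$. In case (ii), we have $l_m-k_m=O(l_m^\theta)$, so $b_j/b_{l_m}\to1$ uniformly on the window. The hypothesis then follows from Proposition \ref{prop:A}(ii). By (A1),
\[
\|x_{l_m}-x_{l_m}^{k_m,0}\|\le\|x_{k_m}\|\prod_{j=k_m}^{l_m-1}(1-\alpha_j),
\]
and the product tends to $e^{-ct}$. Lemma \ref{lem:window} and \eqref{eq:erg} give
\[
\limsup_{m\to\infty}\cW(\law x_{l_m},\pi_{A,c})\le Ce^{-ct},
\]
where $C$ does not depend on $t$. Hence $\law x_{l_m}\to\pi_{A,c}$.

By Proposition \ref{prop:A}(i), every sequence of indices tending to infinity has a subsequence of this kind. Conversely, let $a_{h_m}\to A$. Since $b_k\to\infty$ and $b_{k+1}/b_k\to1$, there are $l_m$ with $h_mb_{l_m}\to1$. Then $a_{1/b_{l_m}}\to A$ by Proposition \ref{prop:A}(ii). This proves (i) and (ii).

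Convergence in $\cW$ to a point mass is mean-square convergence. The left-hand side of \eqref{eq:gap} equals $\ip{x_0^\parallel-x^c}{x^\star-x^c}$, and $c(x_0^\parallel-x^c)\in A(x^c)$. Proposition \ref{prop:A}(iii) completes the proof.
\end{proof}

For example, $\alpha_k=(k+1)^{-\theta}$ and $b_k=\lceil c(k+1)^\theta\rceil$ satisfy \eqref{eq:sched} for $\theta\in(0,1]$, and they satisfy \eqref{eq:power} for $\theta\in(0,1)$.

\subsection{Existence and computation of the noise barrier}
We now give conditions under which Theorem \ref{thm:main}(i) applies. Suppose that, for every $q\in\ri F$:
\begin{enumerate}
\item[(B1)] [Local error bound] there is $C_q$ such that $\|v\|\le C_q\|(q,v)-T(q,v)\|$ for all small $v\in L^\perp$;
\item[(B2)] [Directional expansion] for every $v\in L^\perp$, the following limits exist:
\[
S_q(v)\coloneqq\lim_{t\downarrow0}\frac{S(q,tv)}t,\qquad Q_q(v)\coloneqq\lim_{t\downarrow0}\frac{Q(q,tv)}{t^2}.
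\]
\end{enumerate}
Both quotients in (B2) are always bounded, the second by \eqref{eq:QD}. A bounded semi-algebraic function of one variable has one-sided limits, so (B2) holds for every semi-algebraic $T$. It also holds if $T$ is twice differentiable at the points of $\ri F$, because \eqref{eq:QD} forces the linear term of $Q(q,\cdot)$ to vanish.

\begin{theorem}\label{thm:formula}
Under (B1) and (B2), Problem \ref{prob} has a noise barrier. It is the unique $A\in\cM$ that extends
\[
a(q)\coloneqq\E\,Q_q(V)\qquad(q\in\ri F),
\]
where $V$ has any square-integrable stationary law of the chain $V_{k+1}=S_q(V_k)+Z_k^\perp$. If $T$ is twice differentiable at $q$, then $S_q$ is linear and
\begin{equation}\label{eq:smooth}
a(q)=-\tfrac12\E\bigl(T''(q)[V,V]\bigr)^\parallel,\qquad V=\sum_{j=0}^\infty S_q^{\,j}Z_j^\perp .
\end{equation}
\end{theorem}

\begin{proof}
The mapping $S_q$ is nonexpansive. By (B1) and \eqref{eq:Dpos}, there is $\lambda<1$ with $\|S_q(v)\|\le\lambda\|v\|$ for all $v$. A square-integrable stationary law therefore exists, by the averaging argument of Lemma \ref{lem:frozen}.

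Fix $q,q'\in\ri F$. Run $(V_k)$ for $q$ and the chain $(w_k)$ in \eqref{eq:frozen} for $(q',h)$, both stationary and with the same $(Z_k)$. Put $u_k=w_k-\sqrt hV_k$. By (B1), \eqref{eq:Dpos}, and Lemma \ref{lem:frozen}, $\sup_k\E\|u_k\|^2=O(h)$. Moreover,
\[
S(q',w_k)-S(q,\sqrt hV_k)=u_{k+1}+\sqrt h\,r_k,\qquad r_k\coloneqq S_q(V_k)-\frac{S(q,\sqrt hV_k)}{\sqrt h}.
\]
The number $\E\|r_k\|^2$ does not depend on $k$, and it tends to zero by dominated convergence. Thus \eqref{eq:basic} gives, uniformly in $k$,
\[
2\ip{h\,a_h(q')-\E Q(q,\sqrt hV)}{q'-q}\ge\E\|u_{k+1}\|^2-\E\|u_k\|^2-o(h).
\]
Average over $k$ as in Lemma \ref{lem:two}, and divide by $h$. By \eqref{eq:QD} and dominated convergence, $h^{-1}\E Q(q,\sqrt hV)\to a(q)$. Hence
\[
\liminf_{h\downarrow0}\ip{a_h(q')-a(q)}{q'-q}\ge0 .
\]
For any $A\in\cA$, let $q'$ range over $G_A$. Lemma \ref{lem:ext}(ii) gives $a(q)\in A(q)$. Every element of the nonempty set $\cA$ thus extends $a$, and the same lemma shows that $\cA$ is a singleton. Formula \eqref{eq:smooth} follows from Taylor's formula.
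\end{proof}

\subsection{Classification of the limits}
The next theorem shows that the barrier inequality describes the possible selection rules exactly.

\begin{theorem}\label{thm:class}
Assume \eqref{eq:sched} with $c>0$.
\begin{enumerate}
\item[(i)] Suppose that Problem \ref{prob} has orthogonal noise and that \eqref{eq:power} holds. Then \eqref{eq:alg} converges in law for every $x_0$ if and only if the problem has a noise barrier $A$. In that case, $A$ is a $\nu$-barrier operator with $\nu=\sigma^2/2$, and
\begin{equation}\label{eq:limit}
x_k\to(\Id+A/c)^{-1}(x_0^\parallel)\quad\text{in mean square}.
\end{equation}
\item[(ii)] Conversely, let $F$ be a closed convex set with nonempty interior in a Euclidean space $L$, let $\nu>0$, and let $A$ be a $\nu$-barrier operator on $F$. There are two firmly nonexpansive mappings on $L\times\R$ which, when sampled with equal probabilities, give fixed point set $F\times\{0\}$, orthogonal noise of variance $2\nu$, and noise barrier $A$. For these mappings, \eqref{eq:limit} holds for every $x_0$.
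\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem \ref{thm:main}, convergence in law for all $x_0$ is equivalent to all elements of $\cA$ having the same resolvent $(\Id+A/c)^{-1}$. A resolvent determines its operator, so this means that $\cA$ is a singleton. The remaining assertions follow from Proposition \ref{prop:A}(iv) and Theorem \ref{thm:main}(iii).

(ii) Let $g(z)\coloneqq1/\log(e+1/|z|)$, with $g(0)\coloneqq0$, and put
\[
\phi(z)\coloneqq\int_0^zg,\qquad\psi(z)\coloneqq\int_0^z\sqrt g .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
(\psi(z)-\psi(z'))^2\le(\phi(z)-\phi(z'))(z-z').
\end{equation}
For $v\in\R$, let $z=z(v)$ be the unique solution of $z+\phi(z)=v$. Using the resolvents $J_\lambda$ of $A$, define
\begin{equation}\label{eq:real}
T(p,v)\coloneqq\bigl(J_{\psi(z)^2/\nu}(p),\ z\bigr),\qquad T_{1}\coloneqq T+(0,\sqrt{2\nu}),\qquad T_{2}\coloneqq T-(0,\sqrt{2\nu}).
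\end{equation}
If $x=(p,v)$ with $v\neq0$ and $T(x)=(\bar p,z)$, then $x-T(x)=(\psi(z)^2u/\nu,\ \phi(z))$ for some $u\in A(\bar p)$. For two such points, \eqref{eq:barrier} and \eqref{eq:CS} give
\[
\ip{(x-T(x))-(x'-T(x'))}{T(x)-T(x')}\ge-(\psi(z)-\psi(z'))^2+(\phi(z)-\phi(z'))(z-z')\ge0 .
\]
This extends to $v=0$ because $J_\lambda p\to P_F(p)$. Hence $T$, $T_1$, and $T_2$ are firmly nonexpansive. Since $z(v)=v$ only for $v=0$, we have $\Fix(T)=F\times\{0\}$. The noise is $\pm(0,\sqrt{2\nu})$.

Fix $q$ in the interior of $F$. We have $D_q(v)=2z\phi(z)+\phi(z)^2$. For $v\neq0$ and $\lambda=\psi(z)^2/\nu$,
\[
\frac{2\nu\,Q(q,v)}{D_q(v)}=\frac{2\psi(z)^2}{2z\phi(z)+\phi(z)^2}\cdot\frac{q-J_\lambda q}{\lambda}.
\]
As $z\to0$, we have $g(z)\to0$ and $g(sz)/g(z)\to1$ for each $s\in(0,1]$. Dominated convergence gives $\phi(z)\sim zg(z)$ and $\psi(z)^2\sim z^2g(z)$. The displayed ratio therefore tends to $A^0(q)$ as $v\to0$. By \eqref{eq:CS}, its norm is always at most $\|A^0(q)\|$.

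By Lemma \ref{lem:frozen}, $d\tilde\mu_h\coloneqq D_q\,d\mu_{q,h}/(2\nu h)$ is a probability measure with no atom at $0$, and its second moment tends to zero. Consequently,
\begin{equation}\label{eq:tilde}
a_h(q)=\int\frac{2\nu\,Q(q,v)}{D_q(v)}\,d\tilde\mu_h(v)\to A^0(q)\qquad(h\downarrow0).
\end{equation}
Thus $\cA=\{A\}$, and Theorem \ref{thm:main} gives \eqref{eq:limit}.
\end{proof}

\subsection{Batch sizes below the critical order}
When $c=0$, the anchor disappears from the limiting dynamics. The flow of a general monotone operator can then rotate forever. The barrier inequality rules this out.

\begin{theorem}\label{thm:center}
Suppose that Problem \ref{prob} has a bounded fixed point set, orthogonal noise, and a noise barrier $A$. Assume \eqref{eq:sched} with $c=0$. Then $A^{-1}(0)\neq\emptyset$ and, for every $x_0$,
\[
\E\dist\bigl(x_k,A^{-1}(0)\bigr)^2\to0 .
\]
\end{theorem}

\begin{proof}
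Here $X_t(y)$ is the flow of $-A$. Let $y\in\dom A$ and $r,s>0$. By \eqref{eq:barrier},
\[
\frac d{d\tau}\|X_{s^2\tau}(y)-X_{r^2\tau}(y)\|^2\le2\nu(s-r)^2\quad\text{for almost every }\tau .
\]
Integration over $[0,1]$ gives $\|X_{s^2}(y)-X_{r^2}(y)\|\le\sqrt{2\nu}\,|s-r|$. Taking the right derivative, we obtain
\[
\|A^0(X_t(y))\|\le\sqrt{\nu/(2t)} .
\]
Since $F$ is compact and the graph of $A$ is closed, $A^{-1}(0)\neq\emptyset$ and
\begin{equation}\label{eq:flow}
\sup_{y\in F}\dist\bigl(X_t(y),A^{-1}(0)\bigr)\to0\qquad(t\to\infty).
\end{equation}
Here we passed from $\dom A$ to $F$ using Lemma \ref{lem:unique}.

Next we show that $\E\dist(x_k,F)^2\to0$. Fix $\epsilon>0$ and let $F_\epsilon\coloneqq\{x\colon\dist(x,F)\le\epsilon\}$. By compactness and \eqref{eq:avg}, there is $\gamma>0$ such that $\dist(T(x),F)\le\epsilon-\gamma$ on $F_\epsilon$. Put $z_k=P_{F_\epsilon}(x_k)$ and $u_k=\|x_k-z_k\|$. By (A1),
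\[
u_{k+1}\le\max\{u_k-\gamma+e_k,0\},\qquad e_k\coloneqq\|T_{\bm\xi_k}(z_k)-T(z_k)\|+\alpha_k\dist(x_0,F).
\]
The $e_k$ are uniformly bounded, and their conditional means given the past are at most $C(\alpha_k+b_k^{-1/2})\to0$. Fix $\lambda\ge\gamma^{-1}\log4$. For large $k$, the conditional mean of $\exp(\lambda e_k)$ is at most $2$, so
\[
\E\exp(\lambda u_{k+1})\le1+\tfrac12\E\exp(\lambda u_k).
\]
Hence $\limsup_k\E u_k^2\le4/\lambda^2$. Letting $\lambda\to\infty$ and then $\epsilon\downarrow0$ proves the assertion.

Finally, fix $t>0$, and choose $k=k(l)\to\infty$ with $\sum_{j=k}^{l-1}1/b_j\to t$. Lemma \ref{lem:window} and compactness give $\sup_{y\in F}\E\|x_l^{k,y}-X_t(y)\|^2\to0$. Condition on $x_k$, take $y=P_F(x_k)$, and use $\|x_l-x_l^{k,y}\|\le\dist(x_k,F)$. This gives $\E\|x_l-X_t(P_F(x_k))\|^2\to0$. The theorem now follows from \eqref{eq:flow}.
\end{proof}

Theorem \ref{thm:center} allows $\alpha_k=0$. It therefore also applies to the mini-batch Krasnosel'ski\u{\i}--Mann algorithm \cite{iidukaKM} with a constant relaxation parameter, provided that the relaxed mappings satisfy its hypotheses.

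\section{Examples}\label{sec:4}

\subsection{Projections}
We first show that the barrier can be nontrivial for a mean of projections. In $\R^3$, with coordinates $(p,u,z)$, sample uniformly from the projections onto
\[
C_1=\{p\ge0,\ z\ge1,\ u^2\le2p(z-1)\},\quad C_2=\{z\le-1\},\quad C_3=\{u\ge1\},\quad C_4=\{u\le-1\}.
\]
Then $T=\Id-\nabla f$ with $f=\frac18\sum_i\dist(\cdot,C_i)^2$, and $F=\{(p,0,0)\colon p\ge0\}$. The noise is uniform on $\{(0,\pm1,0),(0,0,\pm1)\}$, so it is orthogonal. Near $\ri F$, the function $f$ is smooth, and minimization over the boundary of $C_1$ gives
\[
\dist\bigl((p,u,z),C_1\bigr)^2=(1-z)^2+\frac{(1-z)u^2}{p+1-z}+O(u^4).
\]
Hence
\[
f=\tfrac12+\tfrac14z^2+\tfrac12H(p)u^2+O(\|(u,z)\|^3),\qquad H(p)=\frac{2p+3}{4(p+1)}.
\]
Conditions (B1) and (B2) hold, with $S_p=\operatorname{diag}(1-H(p),\frac12)$ and $Q_p(u,z)=\frac12H'(p)u^2$. The stationary variance of the $u$-coordinate is $1/(2H(2-H))$. Theorem \ref{thm:formula} gives
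\[
A(p)=\frac{H'(p)}{4H(p)(2-H(p))}=-\frac1{(2p+3)(6p+5)}\qquad(p>0).
\]
Take $x_0=0$, $\alpha_k=1/(k+1)$, and $b_k=\lceil(k+1)/55\rceil$. The limit solves $p(2p+3)(6p+5)=55$. Thus $x_k\to(1,0,0)$ in mean square, although $x_0$ is itself a fixed point.

Curvature is essential here. If $T$ is piecewise affine, as for projections onto polyhedra, then (B1) holds by Robinson's error bound for polyhedral mappings \cite{robinson}. For small $t>0$, $Q(q,tv)$ is linear in $t$ and is $O(t^2)$, so $Q_q=0$. The noise barrier is therefore $N_F$. With orthogonal noise, the algorithm then converges to $x^\star$ in mean square under \eqref{eq:sched} for every $c>0$.

\subsection{Central paths}
Let $F=\{p\colon\ip{n_j}{p}\le\beta_j,\ j=1,\dots,\nu\}$ be a polytope with nonempty interior, and let $\Phi(p)=-\sum_j\log(\beta_j-\ip{n_j}{p})$. By the Cauchy--Schwarz inequality, $A=\nabla\Phi$ satisfies \eqref{eq:NN}. For the mappings \eqref{eq:real} and $c>0$, the algorithm converges to
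\[
\operatorname*{argmin}_{p}\ \{c\,f_0(p,0)+\Phi(p)\},
\]
which is the classical central path of \eqref{eq:closest}. For $c=0$, it converges to the analytic center of $F$. On the half-line $F=[0,\infty)$, the operator $A(p)=-\nu/p$ gives equality in \eqref{eq:gap} whenever $x_0^\parallel\le0$, so that bound is sharp.

A noise barrier need not be a gradient. Let $F$ be the unit disc and let $R$ be the rotation through a right angle. Then $A=\frac\nu2(\Id+R)+N_F$ satisfies \eqref{eq:NN}, so it occurs by Theorem \ref{thm:class}(ii). Its derivative is not symmetric.

\subsection{Absence of a limit}\label{sec:4.3}
The set $\cA$ need not be a singleton. Start from \eqref{eq:real} with $A\neq N_F$. The measures $\tilde\mu_h$ in \eqref{eq:tilde} can be chosen independently of $q$ and $\psi$. They concentrate at $0$ and have no atom there. We can therefore choose $h_m\to0$ and $0<r_m<R_m$ successively so that
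\[
R_{m+1}\le r_m/m,\qquad\tilde\mu_{h_m}\{v\colon r_m\le|z(v)|\le R_m\}\ge1-1/m .
\]
Let $\chi(z)=1$ if $R_{m+1}<|z|\le R_m$ for an even $m$, and let $\chi(z)=0$ otherwise. Replace $\psi$ by $\psi_\chi(z)\coloneqq\int_0^z\chi\sqrt g$. Inequality \eqref{eq:CS} still holds, so the mappings remain firmly nonexpansive.

The function $\psi$ is convex on $[0,\infty)$, so $\psi(R_{m+1})\le\psi(r_m)/m$. For $r_m\le|z|\le R_m$, the ratio $\psi_\chi(z)/\psi(z)\in[0,1]$ is thus at least $1-1/m$ for even $m$ and at most $1/m$ for odd $m$. By \eqref{eq:tilde}, both $A$ and $N_F$ belong to $\cA$. Under \eqref{eq:sched} with $c>0$ and \eqref{eq:power}, Theorem \ref{thm:class}(i) shows that the algorithm fails to converge in law for some $x_0$.

\section{Conclusion and Future Work}
For averaged means in finite dimensions and critical batch sizes satisfying \eqref{eq:sched} and \eqref{eq:power}, we identified all limit laws of the mini-batch stochastic Halpern algorithm. With orthogonal noise of variance $2\nu$, the selection rules that the algorithm can implement are exactly the resolvents of $\nu$-barrier operators. The limit of $\alpha_kb_k$ is the parameter of the central path, and the closest fixed point is its endpoint as $c\to\infty$.

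The convergence results are qualitative, and rates under an error bound remain to be established. We also do not know whether every semi-algebraic averaged mapping has a noise barrier when (B1) fails. Finally, when $\alpha_kb_k\to0$ and $A^{-1}(0)$ contains more than one point, Theorem \ref{thm:center} does not say which point, if any, is selected.

\begin{thebibliography}{99}
\bibitem{billingsley} P. Billingsley, \emph{Convergence of Probability Measures}, 2nd ed., Wiley, 1999.
\bibitem{bravo} M. Bravo and J. P. Contreras, Stochastic Halpern iteration in normed spaces and applications to reinforcement learning, arXiv:2403.12338.
\bibitem{brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{cepa} E. C\'epa, Probl\`eme de Skorohod multivoque, \emph{Ann. Probab.} 26 (1998), 500--532.
\bibitem{colao} V. Colao and K. R. Foglia, On the convergence of HalpernSGD, arXiv:2601.18906.
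\bibitem{evans} L. C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 111 (1989), 359--375.
\bibitem{halpern} B. Halpern, Fixed points of nonexpanding maps, \emph{Bull. Amer. Math. Soc.} 73 (1967), 957--961.
\bibitem{hwang} C.-R. Hwang, Laplace's method revisited: weak convergence of probability measures, \emph{Ann. Probab.} 8 (1980), 1177--1182.
\bibitem{iiduka} H. Iiduka, Mini-batch stochastic Halpern algorithm for nonexpansive fixed point problems, arXiv:2604.21443.
\bibitem{iidukaKM} H. Iiduka, Mini-batch stochastic Krasnosel'ski\u{\i}--Mann algorithm for nonexpansive fixed point problems, arXiv:2604.06909.
\bibitem{kassing} S. Kassing, S. Weissmann, and L. D\"oring, Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization, arXiv:2505.11434.
\bibitem{katzenberger} G. S. Katzenberger, Solutions of a stochastic differential equation forced onto a manifold by a large drift, \emph{Ann. Probab.} 19 (1991), 1587--1628.
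\bibitem{khasminskii} R. Z. Khasminskii, On the principle of averaging the It\^o's stochastic differential equations, \emph{Kybernetika} 4 (1968), 260--279.
\bibitem{larsson} M. Larsson, Langevin dynamics along the zero set of real-analytic potentials, arXiv:2608.09840.
\bibitem{lwa} Z. Li, T. Wang, and S. Arora, What happens after SGD reaches zero loss? A mathematical framework, \emph{International Conference on Learning Representations}, 2022.
\bibitem{lwy} Z. Li, T. Wang, and D. Yu, Fast mixing of stochastic gradient descent with normalization and weight decay, \emph{Advances in Neural Information Processing Systems} 35, 2022.
\bibitem{nn} Y. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.
\bibitem{pischke} N. Pischke and T. Powell, Asymptotic regularity of a generalised stochastic Halpern scheme, arXiv:2411.04845.
\bibitem{prekopa} A. Pr\'ekopa, On logarithmic concave measures and functions, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
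\bibitem{robinson} S. M. Robinson, Some continuity properties of polyhedral multifunctions, \emph{Math. Programming Stud.} 14 (1981), 206--214.
\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{shalova} A. Shalova, A. Schlichting, and M. Peletier, Singular-limit analysis of gradient descent with noise injection, arXiv:2404.12293.
\bibitem{wittmann} R. Wittmann, Approximation of fixed points of nonexpansive mappings, \emph{Arch. Math.} 58 (1992), 486--491.
\end{thebibliography}

\end{document}
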